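# Rediscovering Duplicate-Free Process Trees with Silent Steps from Random Event Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rediscoverability results for process trees restrict the shape of the tree and require the log to be complete for some behavioural relation. We replace both requirements by a probabilistic model of the log. The system may be any process tree over sequence, choice, parallelism and loop in which no activity appears twice. Silent steps, short loops and concurrency inside loops are all allowed. Choices and repetitions are decided by independent coins of unknown bias, and an unknown scheduler orders concurrent activities. A parameter $p$ bounds three kinds of probability from below: that the path to a leaf is taken exactly once, that an enabled activity is scheduled next, and that a branch is the one its successor waits for. We give a polynomial-time algorithm that, given $p$, recovers the exact language of a system with $n$ activities from $p^{-O(1)}\log(2n/\delta)$ independent traces, with probability $1-\delta$. It does so even if a $p^{O(1)}$ fraction of the traces is corrupted. Directly-follows completeness can require $2^{\Omega(n)}$ traces already for $p=1/2$. Conversely, for small $p$ every algorithm needs $\Omega(p^{-2}\log n)$ traces in the worst case.

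**Keywords:** process discovery, process trees, rediscoverability, incompleteness, silent steps, sample complexity

## 1 Introduction

An event log shows a small part of what a process can do, and a discovery algorithm has to infer the rest. The strongest guarantee it can offer is *rediscoverability*: the discovered model has the language of the system that produced the log. Two questions arise. Which systems can be rediscovered efficiently, and how many traces does it take?

Leemans, Fahland and van der Aalst [1] studied these questions for process trees. In their experiments, the algorithm IMin succeeded on logs that missed part of the directly-follows relation. Their proof, however, needs that relation to be complete. They ask where the true requirement lies between seeing every activity and seeing every directly-follows pair.

The gap is large. If two sequences of $k$ activities run in parallel under a uniform scheduler, then the last activity of one is directly followed by the first of the other with probability $2^{-k}$.

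The guarantee of [1] also excludes silent steps, and loops whose body can start and end with the same activity. These constructs are how one says that work is optional or repeatable. They obstruct the usual strategy of splitting the log and recursing. For instance, in $\circlearrowleft(\wedge(a,\times(b,\tau)),\tau)$, the trace $\langle a,b,a\rangle$ does not tell to which iteration $b$ belongs.

In this paper we treat all duplicate-free trees. We assume that traces are independent, that choices and loops are governed by independent coins, and that three kinds of elementary event have probability at least $p$ (Definition 7). Under these assumptions, **$p^{-O(1)}\log n$ traces suffice to rediscover the exact language in polynomial time** (Theorem 10). Seeing every activity may already take about $p^{-1}\log n$ traces. Rediscovery thus has the same dependence on $n$ as activity completeness, although it provably needs a higher power of $1/p$ (Theorem 17).

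The main tool is a new probabilistic behavioural relation. Every node of a tree has an associated real interval. The joint distribution of the numbers of occurrences of two activities satisfies a quadratic identity, whose roots are endpoints of the interval of their lowest common ancestor. This exposes the block structure without splitting any trace, whatever the scheduler does. The order of events is needed only to tell sequence from parallelism.

Section 2 discusses related work and Section 3 defines random logs. Section 4 introduces the relations and Section 5 the algorithm. Section 6 proves the upper and lower bounds, and Section 7 concludes.

## 2 Related Work

The $\alpha$-algorithm [5], the Inductive Miner [2] and its single-pass variant [4] rediscover restricted classes of models from directly-follows complete logs. IMin [1] introduced probabilistic relations into inductive mining and is our starting point. Leemans and Fahland [3] identify larger classes of trees by adding further abstractions. Their classes still carry structural restrictions, and the log must exhibit the abstraction of the system. To our knowledge, no earlier polynomial-time rediscovery guarantee covers all duplicate-free trees.

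Van Hee, Liu and Sidorova [6] estimate the probability that a log is complete. Van der Werf et al. [7] call for guarantees that relate the quality of a sample to that of the discovered model. Our systems are the duplicate-free stochastic process trees of Horváth, Ballarini and Cry [8] with a more general scheduler; that work fits probabilities to a tree that has already been discovered. Lee, Tiňo and Styles [9] show that traces cannot separate concurrency from a choice among its interleavings. Accordingly, our guarantee concerns the language.

In grammatical inference, single-occurrence regular expressions without interleaving are learned from their directly-follows graphs [10]. Algorithms for probabilistic automata [11] have bounds in terms of the number of states, which concurrency can make exponential.

We borrow several ideas. Linear fractional generating functions are classical in branching processes [12], and fractional linear maps also occur in learning arithmetic read-once formulas from queries [13]. Recovering a tree from labels of lowest common ancestors is the subject of [14]. We also use the fundamental matrix of a Markov chain [15], the idea of a split of a graph [16], and series-parallel decomposition [17].

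## 3 Traces, Process Trees and Random Logs

**Traces, Event Logs.** A trace is a finite sequence of activities, and $\varepsilon$ is the empty trace. An *event* is a position in a trace. A log is a multiset of traces.

**Process Trees.** A leaf is an activity or the silent step $\tau$. The operators $\times$, $\to$ and $\wedge$ have at least two children and denote union, concatenation and shuffle. We call $\to$ and $\wedge$ *product* operators. A loop has a *body* $B$ and a *redo* $R$, with
$$\mathcal L(\circlearrowleft(B,R))=\mathcal L(B)\,(\mathcal L(R)\,\mathcal L(B))^*.$$
We write $\circlearrowleft(B,R_1,\dots,R_k)$ for $\circlearrowleft(B,\times(R_1,\dots,R_k))$.

We identify a node $v$ with its subtree and write $\Sigma(v)$ for its set of activities. The node is *silent* if $\Sigma(v)=\emptyset$. Throughout, $M$ is *duplicate-free*: each of its $n\ge1$ activities labels one leaf. We assume that every silent subtree is a single $\tau$ and that no product node has a silent child. This can always be arranged without changing the behaviour.

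**Systems.** A *system* consists of a tree $M$, probabilities and a scheduler. Each child of a $\times$-node has a probability $\pi\in(0,1)$, and these sum to 1. Each loop has a probability $\rho\in(0,1)$. A trace is produced by executing the root:

- An activity becomes *enabled* when it is started. A $\tau$ ends at once.
- A $\to$-node executes its children in order.
- An $\wedge$-node starts all its children and ends when all have ended.
- A $\times$-node executes one child, drawn according to the probabilities $\pi$.
- A loop executes its body. Then, with probability $\rho$, it executes its redo and begins again. Otherwise it ends.

These routing steps happen immediately and use fresh independent coins. When no routing step remains, the *scheduler* picks an enabled activity, which is appended to the trace and ends. The scheduler is any randomised rule that depends on the past of the current trace, including the coins tossed so far. Examples are races between exponential durations and the weighted shuffle of [8].

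Executions of the same node never overlap. Let $N_v$ be the number of executions of $v$ in a trace, and let $\mu_v=\mathbb E N_v$. The joint law of these counts does not depend on the scheduler.

## 4 Behavioural Relations

We first describe how often a single node is executed, and then relate pairs of activities.

**Definition 1 (interval, weight).** The root has interval $[0,1]$ and weight 1. If a node has interval $[l,r]$ and weight $w$, then its child $v$ has the following interval $[l_v,r_v]$ and weight $w_v$.

| $v$ is | interval | weight |
|---|---|---|
| a child of $\to$ or $\wedge$ | $[l,\ r]$ | $w$ |
| a child of $\times$ | $[l,\ l+(r-l)/\pi]$ | $w\pi$ |
| a body | $[l+\rho(r-l),\ r]$ | $w(1-\rho)$ |
| a redo | $[r,\ r+(r-l)(1-\rho)/\rho]$ | $w\rho(1-\rho)$ |

The weight $w_v$ is the probability that every node on the path from the root to $v$ is executed exactly once.

For $x\in[0,1)$, with $0^0=1$, put
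$$X_v(x)=\frac1{1-\mathbb E\,x^{N_v}},\qquad X_{ab}(x)=\frac1{1-\mathbb E\,x^{N_a+N_b}}.$$

**Lemma 2.** *For every node $v$,*
$$X_v(x)=l_v+\frac{r_v-l_v}{1-x}. \tag{1}$$
*Consequently $\Pr[N_v>j]=r_v^{-1}(l_v/r_v)^j$, $\ \mu_v=1/(r_v-l_v)$ and $\mathbb E\binom{N_v}2=l_v\mu_v^2$.*

*Proof.* Equation (1) holds at the root. The generating function of a child's count is that of its parent composed with $f$, the generating function of the number of executions of the child in one execution of the parent. For the four rows of the table, $f(x)$ is
$$x,\qquad 1-\pi+\pi x,\qquad \frac{(1-\rho)x}{1-\rho x},\qquad \frac{1-\rho}{1-\rho x}.$$
With $y=1/(1-x)$, the corresponding values of $1/(1-f(x))$ are
$$y,\qquad y/\pi,\qquad \rho+(1-\rho)y,\qquad 1+(1-\rho)y/\rho.$$
Applying $y\mapsto l+(r-l)y$ to these proves (1) by induction. The other claims follow from $\sum_j\Pr[N_v>j]x^j=1/(r_v-l_vx)$. □

Let $c,d$ be nodes at or below $u$. Their counts in different executions of $u$ are independent, and independent of $N_u$. Hence
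$$\mathbb E\,\#\{\text{pairs: an execution of }c,\text{ and one of }d\text{ in a later execution of }u\}=l_u\mu_c\mu_d. \tag{2}$$

**Definition 3 (label).** The *label* of an operator node $u$ is $(l_u,l_u)$ for a choice, $(l_u,r_u)$ for a product, and $(r_u,r_u)$ for a loop. For distinct activities $a,b$, we write $\lambda(a,b)=(\alpha(a,b),\beta(a,b))$ for the label of their lowest common ancestor. Distances between labels are taken in the maximum norm.

The next identity makes labels observable.

**Lemma 4.** *If $\lambda(a,b)=(\alpha,\beta)$, then for all $x\in[0,1)$,*
$$(X_a-X_{ab})(X_b-X_{ab})=(X_{ab}-\alpha)(X_{ab}-\beta). \tag{3}$$

*Proof.* Let $u$ be the lowest common ancestor. By Lemma 2, passing from one execution of $u$ to the whole trace applies the map $y\mapsto l_u+(r_u-l_u)y$ to each of $X_a,X_b,X_{ab},\alpha,\beta$. This multiplies both sides of (3) by the same number, so we may assume that $u$ is the root. By continuity we may assume $x>0$. Write $A=\mathbb Ex^{N_a}$, $B=\mathbb Ex^{N_b}$ and $H=\mathbb Ex^{N_a+N_b}$.

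- *Choice.* At most one of $a,b$ occurs, so $1-H=(1-A)+(1-B)$. Thus $1/X_{ab}=1/X_a+1/X_b$, which is (3) for $(0,0)$.
- *Product.* Here $H=AB$. Thus $X_aX_b=X_{ab}(X_a+X_b-1)$, which is (3) for $(0,1)$.
- *Loop.* Say $a$ is in the body. Let $f$ and $g$ be the generating functions of $a$ in one execution of the body and of $b$ in one execution of the redo. Then $1/H=(1/f-\rho g)/(1-\rho)$. Setting $g=1$ gives $1/A$, and setting $f=1$ gives $1/B$. So $1/H-1=(1/A-1)+(1/B-1)$. Thus $1/(X_{ab}-1)=1/(X_a-1)+1/(X_b-1)$, which is (3) for $(1,1)$. □

Labels do not distinguish $\to$ from $\wedge$, so we add two relations based on order. Let $\mathrm{df}(a,b)$ be the probability that a trace contains $a$ directly followed by $b$. Let $N_{ba}$ count the pairs formed by a $b$-event and a later $a$-event, and put
$$W(b,a)=\mathbb E N_{ba}-\alpha(a,b)\,\mu_a\mu_b. \tag{4}$$
By (2), $W(b,a)$ is the expected number of such pairs that lie within a single execution of the lowest common ancestor of $a$ and $b$. We can therefore measure this number without knowing where those executions begin and end.

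## 5 Algorithm

The algorithm receives a log and a parameter $p\le1/2$. Put $\eta=p^{20}$. Hats denote estimates. If some step below is undefined on the given log, the algorithm returns an arbitrary tree.

### 5.1 Estimating the Relations

Let $\Sigma$ be the set of activities that occur in at least a fraction $p/2$ of the traces. Put $\xi=1-p^2/4$ and $\Lambda=400p^{-13}$. For distinct $a,b\in\Sigma$ and $x\in\{0,\xi\}$, average the following *statistics* over the log:
$$x^{N_a},\qquad x^{N_a+N_b},\qquad \mathbf 1[a\text{ is directly followed by }b],\qquad \min(N_{ba},\Lambda).$$
The first is also computed if $|\Sigma|=1$. After this the log is no longer used.

Equation (1) at the two values of $x$ gives $\hat l_a$ and $\hat r_a$. Equation (3) gives the values of the monic quadratic $(y-\alpha)(y-\beta)$ at the two points $X_{ab}(0)$ and $X_{ab}(\xi)$. Its ordered roots are $\hat\lambda(a,b)$, where a negative discriminant is replaced by 0. The third statistic gives $\widehat{\mathrm{df}}$, and the fourth gives $\hat W$ through (4).

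### 5.2 The Hierarchy

For $S\subseteq\Sigma$, let $G(S,t,s)$ be the graph on $S$ that joins $a$ and $b$ when $|\hat\lambda(a,b)-t|>s$. To *split* a set $S$ with $|S|\ge2$:

1. Among the estimated labels of pairs in $S$, find a label $t_S$ for which $G(S,t_S,2\eta)$ is disconnected.
2. Take the components of $G(S,t_S,4\eta)$ as the *children* of $S$.

Splitting recursively from $\Sigma$ gives a hierarchy of sets, called *parts*. A part is a *product part* if the coordinates of $t_S$ differ by more than $p/2$.

A *unit* is a product part, with interval $t_S$, or a singleton $\{a\}$, with interval $[\hat l_a,\hat r_a]$. A *zone* is the part $\Sigma$, with interval $[0,1]$, or a child of a product part $S$, with interval $t_S$. The *units of a zone* are the maximal units contained in it. A part can be both a zone and a unit, with a different interval in each role.

### 5.3 Building the Tree

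Consider a zone with interval $[l,r]$, whose units $c$ have intervals $[l_c,r_c]$. Let $\alpha(c,d)$ be $\alpha(a,b)$ for any $a\in c$ and $b\in d$. Define matrices indexed by the units:
$$\Gamma(c,c)=r_c-l,\qquad \Gamma(c,d)=\alpha(c,d)-l\quad(c\ne d),\qquad \Delta=\operatorname{diag}\Big(\frac1{r_c-l_c}\Big).$$
Add a vertex $0$ for the start and end of the zone, and define *flows*
$$F(c,d)=(\Delta-\Gamma^{-1})(c,d),\quad F(c,0)=F(0,c)=\sum_d\Gamma^{-1}(c,d),\quad F(0,0)=\frac1{r-l}-\sum_cF(0,c). \tag{5}$$
The algorithm evaluates (5) on its estimates. Two sets of vertices *touch* if some flow between them has $\hat F\ge p^7/2$. Within a zone we regard a part as a set of units. Its *outside* consists of all other vertices, including $0$.

The algorithm returns $\mathrm{Zone}(\Sigma)$, where the functions are as follows.

**function** $\mathrm{Zone}(Z)$. Compute the flows of $Z$ and let $T=\mathrm{Build}(Z)$. Return $\times(T,\tau)$ if $0$ touches itself, and $T$ otherwise.

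**function** $\mathrm{Build}(S)$. This returns a tree and may mark $S$ as *closed*.

If $S$ is a unit, let $T=a$ when $S=\{a\}$, and $T=\mathrm{Product}(S)$ otherwise. If $S$ touches itself, mark it closed and return $\circlearrowleft(T,\tau)$. If not, return $T$.

If $S$ is not a unit, let $S_1,\dots,S_k$ be its children and $T_i=\mathrm{Build}(S_i)$. Use the first rule that applies.

- **(A)** No two children touch. Return $\times(T_1,\dots,T_k)$.
- **(B)** Exactly one child, say $S_1$, touches the outside of $S$. Mark $S$ closed if $S_1$ is closed. Return $\circlearrowleft(T_1,T_2,\dots,T_k)$.
- **(C1)** All children are closed. Mark $S$ closed. Return $\circlearrowleft(\times(T_1,\dots,T_k),\tau)$.
- **(C2)** Some child, say $S_1$, is not closed. Return $\circlearrowleft(\times(T_1,\tau),T_2,\dots,T_k)$.

**function** $\mathrm{Product}(S)$. For distinct children $S_i,S_j$ of $S$, *record* $S_i<S_j$ if some $a\in S_i$ and $b\in S_j$ satisfy
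$$\widehat{\mathrm{df}}(a,b)\ge\tfrac34p^3\qquad\text{and}\qquad \hat W(b,a)\le\tfrac18p^5. \tag{6}$$
Take the transitive closure, and combine the trees $\mathrm{Zone}(S_i)$ recursively according to this order. If its incomparability graph is disconnected, join the components in order by $\to$. If its comparability graph is disconnected, join the components by $\wedge$. If there are several elements and neither case applies, join them all by $\wedge$. This reproduces every series-parallel order [17], and it always yields a suborder.

**Example 5.** Let $M=\circlearrowleft(\wedge(\to(a,\times(b,\tau)),\circlearrowleft(c,d)),\tau)$, with all probabilities $1/2$. The intervals of $a,b,c,d$ are $[\frac12,1]$, $[\frac12,\frac32]$, $[\frac34,1]$ and $[1,\frac32]$. We have $\lambda(c,d)=(1,1)$, and all other pairs have label $(\frac12,1)$. So $\Sigma$ is a product part with children $\{a\}$, $\{b\}$ and $\{c,d\}$.

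The top zone has one unit, with $\Gamma=1$ and $\Delta=2$. Its flow to itself is 1, which reveals the silent loop. In the zone $\{b\}$ we find $F(b,b)=0$ and $F(0,0)=1$, which reveals the skip. Rule (B) gives $\circlearrowleft(c,d)$, and (6) records only $\{a\}<\{b\}$.

## 6 Rediscoverability

We state the assumptions, describe how labels vary within a tree, and prove the main theorem. Lower bounds follow.

### 6.1 Class of Rediscoverable Systems

**Definition 6.** A node $v$ is *final in* $u$ if it is reached from $u$ by zero or more steps, each to any child of an $\wedge$-node or to the last child of a $\to$-node.

**Definition 7 ($p$-regular system).** Let $0<p\le1/2$. A system is *$p$-regular* if the following hold.

- **(R1)** Every leaf, silent or not, has weight at least $p$.
- **(R2)** After every history, the scheduler picks each enabled activity with probability at least $p$.
- **(R3)** Let $u$ be a child of a $\to$-node other than its last, and let $v$ be final in $u$. Then there is an $a\in\Sigma(v)$ such that, with probability at least $p$, the trace contains an execution of $u$ whose last event is $a$.

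Condition (R3) says that each branch that has to be waited for is sometimes the last to finish. If $u$ contains no $\wedge$, it follows from (R1).

No tree shape is excluded: under the uniform scheduler, every system is $p$-regular for some $p>0$. However, $p$ can be exponentially small, for instance when choices are deeply nested or a join has very unequal branches. The two parallel sequences of Section 1 are $\frac12$-regular for every $k$, and so is a sequence of $k$ activities that are each skipped with probability $\frac12$.

**Lemma 8.** *Assume (R1). Every node satisfies $p\le r_v-l_v\le r_v\le1/p$. Hence $p\le\mu_v\le1/p$ and $\Pr[N_v\ge1]\ge p$. A step to a child of $\times$ raises only $r$, a step to a body raises only $l$, and a step to a redo raises both. Every such increase is at least $p^2$.*

*Proof.* Induction on Definition 1 gives $w_v\le r_v-l_v\le r_v\le1/w_v$. By (R1), all weights and all the numbers $\pi,1-\pi,\rho,1-\rho$ are at least $p$. The increases can now be read from the table. □

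### 6.2 Clusters

We group operator nodes in the manner of the reduction rules of [2]. Join a node to its parent in three cases:

- both are product nodes;
- the node is a $\times$-node, and it is a child of a $\times$-node or a redo;
- the node is a loop, and it is the body of a loop.

The resulting connected sets are *clusters*. A cluster is a *product*, *choice* or *loop cluster* according to its top node. By Definition 1, all nodes of a cluster $J$ have the same label $\lambda(J)$.

The *arms* of $J$ are the children of its nodes that lie outside $J$. A loop cluster has one *body arm*, reached from its top through bodies only, and this arm is not a loop. Its other arms are *redo arms*. Redo arms and arms of choice clusters are not $\times$-nodes.

For an arm $v$ with at least two activities, its *core* is the cluster containing the lowest common ancestor of $\Sigma(v)$. The non-silent arms of the core partition $\Sigma(v)$. The *stem* of $v$ is the path from $v$ to the top of its core. Every node of the stem except the last has exactly one non-silent child, and hence is a choice or a loop.

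**Lemma 9.** *Assume (R1), and let $v$ be an arm of $J$ with core $K$. Then $|\lambda(J)-\lambda(K)|\ge p^2$, except possibly in the following* exceptional *situation: $J$ is a loop cluster, $v$ is its body arm, $K$ is a choice cluster, and both $l$ and $r$ increase along the stem.*

*Proof.* We use Lemma 8 throughout. If exactly one of $J,K$ is a product cluster, the distance is at least $p/2\ge p^2$. If both are, then $v$ has the interval of $J$ and is not a product node, so the first step of the stem raises an endpoint.

Otherwise write $\lambda(J)=(t,t)$, and let $k$ be the top of $K$.

- *$v$ is not a body arm.* Then $l_v=t$. If $K$ is a loop cluster, then $r_k\ge r_v\ge t+p$. If $K$ is a choice cluster, then $v$ must be a loop above $k$, so $l_k\ge t+p^2$.
- *$v$ is a body arm.* Then $r_v=t$. If $K$ is a loop cluster, then $v$ must be a choice above $k$, so $r_k\ge t+p^2$. If $K$ is a choice cluster and $|l_k-t|<p^2$, then $l_k>r_v-p^2>l_v$ and $r_k\ge l_k+p>r_v$. This is the exceptional situation. □

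In the exceptional situation, the labels of different operators may coincide. We will see that this does not affect the discovered language.

### 6.3 Formal Rediscoverability

**Theorem 10.** *There is an absolute constant $C$ with the following property. Consider a $p$-regular system whose duplicate-free tree $M$ has $n$ activities, and let $0<\delta<1$. Draw*
$$m\ \ge\ p^{-C}\ln(2n/\delta)$$
*independent traces, and let an adversary replace at most $p^Cm$ of them. With probability at least $1-\delta$, the algorithm of Section 5 returns a duplicate-free process tree $T$ with $\mathcal L(T)=\mathcal L(M)$. Its running time is polynomial in $1/p$ and the size of the log.*

*If only (R1) and (R2) hold, the same is true with the conclusion $\mathcal L(T)\supseteq\mathcal L(M)$.*

We show that the estimates are accurate (Lemma 11), that the hierarchy follows the clusters (Lemma 12), that products are ordered correctly (Lemma 13), and that zones are rebuilt correctly (Lemmas 14–16). All these lemmas assume (R1) and (R2).

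**Lemma 11.** *There is an absolute constant $C_0$ such that, if the average of every statistic is within $p^{C_0}$ of its expectation, then $\hat l_a$, $\hat r_a$, $\hat\lambda$ and $\widehat{\mathrm{df}}$ have error at most $\eta$, and $\hat W$ has error less than $p^5/8$.*

*Proof.* By Lemmas 2 and 8, $\Pr[N_a>j]\le(1-p^2)^j$, so $\mathbb EN_a^4\le24p^{-8}$. Since $N_{ba}\le N_aN_b$, truncation changes $\mathbb EN_{ba}$ by at most $\mathbb EN_{ba}^2/\Lambda\le p^5/16$.

Each estimate is computed from the averages by a bounded number of arithmetic operations and square roots. On exact inputs, all intermediate values are at most $p^{-O(1)}$ in absolute value. All divisors are at least $p^{O(1)}$, for the following reasons. First, $r_a-l_a\ge p$. Second, for $N=N_a$ or $N=N_a+N_b$ and $x\in\{0,\xi\}$,
$$1-\mathbb Ex^N\ge(1-x)\Pr[N\ge1]\ge p^3/4.$$
Third, the interpolation points of the quadratic are well separated:
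$$X_{ab}(0)\le\frac1p,\qquad X_{ab}(\xi)\ge\frac1{(1-\xi)(\mu_a+\mu_b)}\ge\frac2p.$$
Each operation therefore turns a sufficiently small error $e\le p^{O(1)}$ into an error of at most $p^{-O(1)}\sqrt e$. As $p\le1/2$, a large enough absolute $C_0$ suffices. □

In Lemmas 12–16 we assume that $\Sigma=\Sigma(M)$ and that the conclusion of Lemma 11 holds.

Say that a set $S$ *belongs to* a cluster $J$ if it is the union of the activity sets of at least two non-silent arms of $J$, and of all of them unless $J$ is a choice cluster. If $n\ge2$, then $\Sigma$ belongs to a cluster.

**Lemma 12.** *Let $S$ belong to $J$. Then $t_S$ exists and $|t_S-\lambda(J)|\le3\eta$. The children of $S$ are the activity sets of its arms, except that an exceptional body arm may be divided into unions of arms of its core.*

*Proof.* Pairs from different arms have label $\lambda(J)$. The estimate of any such pair is therefore a valid choice for $t_S$.

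Conversely, let $G(S,t_S,2\eta)$ be disconnected. Any two bipartitions of a set have a pair that is separated by both [1, Lemma 8]. So some pair lies in different arms and in different components. This gives $|t_S-\lambda(J)|\le3\eta$.

It follows that $G(S,t_S,4\eta)$ has no edge between different arms. It also contains every pair whose true label is more than $8\eta$ from $\lambda(J)$. If the core of an arm has such a label, then the arm contains a spanning complete multipartite graph and is a component. An arm with one activity is also a component.

By Lemma 9, the only remaining case is an exceptional arm whose core $K$ has $|\lambda(K)-\lambda(J)|\le8\eta$. Apply Lemma 9 to the choice cluster $K$. The cores of its arms have labels at distance at least $p^2-8\eta>8\eta$ from $\lambda(J)$. Hence each arm of $K$ is connected. □

By induction, every part is a singleton or belongs to a cluster. Since $6\eta<p/2$, the product parts are exactly the activity sets of the product clusters, and their children are exactly the arms.

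For arms $x,y$ of a product cluster, write $x<y$ if their lowest common ancestor is a $\to$-node in which $x$ comes first. This order is series-parallel. The language of the cluster's top consists of the interleavings of one trace from each arm in which, whenever $x<y$, all events of $x$ precede all events of $y$.

**Lemma 13.** *Every pair recorded by (6) satisfies $x<y$. Under (R3), the transitive closure of the recorded pairs is the whole order.*

*Proof.* Let $a\in\Sigma(x)$ and $b\in\Sigma(y)$ satisfy (6). Then $\mathrm{df}(a,b)\ge p^3/2$ and $W(b,a)<p^5/4$. Let $u$ be their lowest common ancestor. If $y<x$, then $W(b,a)=\mu_a\mu_b/\mu_u\ge p^3$, a contradiction.

Suppose that $u$ is an $\wedge$-node. Let $V_1$ count the scheduler steps at which both $a$ and $b$ are enabled. Let $V_2$ count the executions of $u$ whose initial routing enables $b$. If $b$ directly follows $a$, then either $b$ was already enabled when $a$ was picked, or the routing after $a$ started a new execution of $u$ and enabled $b$. So
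$$\mathrm{df}(a,b)\le\mathbb EV_1+\mathbb EV_2.$$

At a step counted by $V_1$, the scheduler picks $b$ with probability at least $p$. The enabled $a$ then occurs later in the same execution of $u$. Different steps give different $b$-events, so $W(b,a)\ge p\,\mathbb EV_1$.

Now consider an execution of $u$, and think of its coins as tossed in advance and hidden until they are used. It contains $a$ with probability at least $w_a/w_u\ge p$. This is independent of whether $b$ is enabled initially, because $a$ and $b$ lie in different children. Given both events, $b$ is picked at once with probability at least $p$. So $W(b,a)\ge p^2\,\mathbb EV_2$.

Together these give $W(b,a)\ge p^2\,\mathrm{df}(a,b)/2\ge p^5/4$, again a contradiction. Hence $x<y$.

For the second claim, let $x<y$ with no arm strictly between them. Then some $\to$-node has consecutive children $u_1,u_2$ such that $x$ is final in $u_1$ and $y$ starts whenever $u_2$ starts. Choose $a\in\Sigma(x)$ by (R3).

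Choose $b$ by descending from $y$. Take the first child at a product node, a non-silent child at a choice, and the body at a loop unless it is silent, in which case take the redo. Starting $y$ enables $b$ at once with probability at least $w_b/w_y\ge p$.

With probability at least $p$, some execution of $u_1$ ends with $a$. At the first such moment $u_2$ starts with fresh coins, so $b$ is enabled and picked next with probability at least $p^2$. Thus $\mathrm{df}(a,b)\ge p^3$. Also $W(b,a)=0$, so the pair is recorded. □

We turn to zones. By Lemma 12, a zone is $\Sigma(z)$, where $z$ is the root or an arm of a product cluster. Cut the subtree of $z$ off at its highest product nodes. What remains is a tree over $\times$ and $\circlearrowleft$, whose non-silent leaves correspond to the units of the zone. In Lemmas 14–16 we work in this tree and treat each unit as a single letter.

**Lemma 14.** *Write each execution of $z$ as $0\,c_1\cdots c_j\,0$, listing the units that it executes. With exact inputs, $F(c,d)$ in (5) is the expected number of steps from $c$ to $d$ in these sequences, per trace. Moreover $F$ is symmetric, and every $\hat F$ has error less than $p^7/2$.*

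*Proof.* Each unit appears once in the tree and coins are fresh. The sequence of units is therefore a Markov chain. Let $P$ be its substochastic transition matrix on the units. The expected numbers of pairs "$c$, and later $d$ in the same execution of $z$" form the matrix $\Delta\sum_{j\ge1}P^j$.

We compute this matrix in a second way. By (2), its diagonal entries are $(l_c-l_z)\mu_c^2$. Let $c\ne d$ have lowest common ancestor $u$. By (2), pairs in different executions of $u$ contribute $(l_u-l_z)\mu_c\mu_d$. If $u$ is a choice, there are no other pairs.

Suppose $u$ is a loop. An execution with $N$ redos has $N(N+1)/2$ pairs of a body and a later redo, and equally many in the opposite order. The expectation is $\rho/(1-\rho)^2=\mathbb EN\cdot\mathbb E(N+1)$. So these pairs contribute $\mu_c\mu_d/\mu_u=(r_u-l_u)\mu_c\mu_d$.

In both cases the total is $(\alpha(c,d)-l_z)\mu_c\mu_d$. Adding $\Delta$ gives $\Delta(I-P)^{-1}=\Delta\Gamma\Delta$, that is,
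$$\Gamma^{-1}=\Delta-\Delta P.$$
This proves the formula for flows between units, and their symmetry. The formulas involving $0$ follow because $c$ is entered and left $\mu_c$ times on average, and $z$ is started $\mu_z$ times.

For the error, note that the weights of the children of a choice or loop sum to at most the weight of the parent. So there are at most $1/p$ units. In the maximum row-sum norm, $\|\Gamma^{-1}\|\le2/p$ and $\|\hat\Gamma-\Gamma\|\le6\eta/p$. The Neumann series gives $\|\hat\Gamma^{-1}-\Gamma^{-1}\|\le48\eta/p^3$. The errors in $\mu_c$ and $\mu_z$ are at most $12\eta/p^2$. Every flow thus has error at most $60\eta/p^4<p^7/2$. □

Let $G$ be the undirected graph of positive flows, including self-loops. By the Markov property, the language of $z$ over its units consists of the walks from $0$ to $0$ that do not visit $0$ in between.

Some edges of $G$ may be too rare to detect. The next lemma shows that the tests made by Build are nevertheless answered correctly. A node is *nullable* if it has an execution without units. It *can follow itself* if, within an execution of $z$, control can pass from its end to its start without executing a unit.

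**Lemma 15.** *A vertex of $G$ touches itself exactly when it has a self-loop. Let $S$ be a part of the zone containing several units, belonging to the cluster $J$. Exactly one of the following holds.*

- **(a)** *$J$ is a choice cluster whose top cannot follow itself. All children of $S$ are adjacent to its outside, and no two are adjacent to each other.*
- **(b)** *$J$ is a loop cluster whose body arm is not nullable. The body arm is a child, adjacent to the outside and to all other children. There are no further adjacencies among these sets.*
- **(c)** *$J$ is any other choice or loop cluster. All children are adjacent to each other and to the outside.*

*Two of these sets touch exactly when they are adjacent.*

*Proof.* A nullable node executes no unit with probability at least $p$. Indeed, a path through children of choices and through bodies leads from it to a $\tau$, and (R1) applies. In particular, $F(0,0)$ is either zero or at least $p^2$.

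Define the *lead* of a non-silent node by descending to a unit, taking a non-silent child at a choice, and the body at a loop unless it is silent. By (R1), an execution of the node consists of just its lead with probability at least $p$.

A *simple route* leads from the end of a node $v$ to the start of a node $v'$ without executing a unit. It climbs the tree, turns at one loop and descends. On the way it executes at most one non-silent subtree, necessarily without units. We also allow it to climb to the end of $z$ instead, in which case the lead of $v'$ means $0$.

The loop exits made while climbing are factors of $w_v$, and the decisions made while descending are factors of $w_{v'}$. The turn and the empty execution each have probability at least $p$. So a simple route is taken with probability at least $p^4$. Since $v$ is executed with probability at least $p$,
$$F(\text{lead of }v,\ \text{lead of }v')\ge p\cdot p\cdot p^4\cdot p=p^7. \tag{7}$$
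By Lemma 14, it remains to find a simple route for every claimed adjacency and to exclude the others.

*Following itself.* Suppose $v$ can follow itself. Climbing from $v$, control must leave every choice, and every loop that has $v$ in its body and a non-nullable redo. It must therefore reach a first loop of another kind. Either $v$ is in the body of that loop and the redo is nullable, or $v$ is in its redo, and then the body has to be crossed and is nullable. Turning at this loop gives a simple route from $v$ to $v$. This settles self-loops.

*Leaving $J$.* From the top of $J$, climb to the first loop whose other child is non-silent and turn into that child. If there is no such loop, climb to the end of $z$. This reaches the outside of $S$ and crosses no non-silent subtree.

*Choice clusters.* Every arm reaches the outside in this way. One arm can be directly followed by another exactly when the top can follow itself. The simple route from the top to itself then extends to any two arms.

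*Loop clusters.* The body arm reaches every redo arm, and the outside, without crossing a non-silent subtree. After a redo arm, control enters the body arm. If that arm is not nullable, redo arms are therefore adjacent to nothing else.

If the body arm is nullable, so is the body of every loop in $J$. From a redo arm, execute the body of its own loop without units, and climb. This gives simple routes to the outside, and to all redo arms of the same or a higher loop. Symmetry covers the remaining pairs.

*An exceptional body arm.* As $r$ increases along the stem, the stem passes a choice with a silent child or a loop with a silent body. So the arm is nullable, and we are in case (c). As $l$ increases, the stem passes a loop, whose other child is silent. So the top of the core can follow itself, and simple routes join all arms of the core. Climbing the stem crosses only silent subtrees. Thus these arms also have simple routes to the redo arms and to the outside. Case (c) therefore holds however the body arm was divided. □

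**Lemma 16.** *Over the alphabet of its units, $\mathrm{Zone}(\Sigma(z))$ has the language of $z$.*

*Proof.* For a part $S$ of the zone, let $\partial S$ be the set of its units that have a neighbour outside $S$. Let $R_S$ be the set of non-empty words that are walks inside $S$ from $\partial S$ to $\partial S$.

All units in $\partial S$ have the same neighbours outside $S$. To see this, note that $S$ is the set of units of a subtree, possibly after regrouping nested choices, which preserves the language. By symmetry of $G$, each unit in $\partial S$ can be followed by an outside vertex, so it ends some execution of that subtree. Such executions can be exchanged for one another. Likewise, each unit in $\partial S$ begins some execution.

Let $S_1,\dots,S_k$ be the children of $S$. It follows that adjacent children $S_i,S_j$ are joined by exactly the edges $\partial S_i\times\partial S_j$. Also, $\partial S$ is the union of the sets $\partial S_i$ over the children adjacent to the outside. Cutting a walk wherever it changes child gives
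$$R_S=\bigcup R_{S_{i_1}}R_{S_{i_2}}\cdots R_{S_{i_j}}. \tag{8}$$
The union ranges over the sequences in which consecutive children are distinct and adjacent, and the first and last are adjacent to the outside.

We prove three claims by induction on $S$.

1. $S$ is marked closed exactly when $\partial S\times\partial S\subseteq G$. In that case $R_SR_S\subseteq R_S$.
2. If $\mathrm{Build}(S)$ is nullable, then $S$ is not a unit and the top of its cluster is nullable.
3. $\mathcal L(\mathrm{Build}(S))\setminus\{\varepsilon\}=R_S$.

For a unit, they follow from the first sentence of Lemma 15. For the induction step we use two consequences of the hypothesis. If a child $S_i$ is an arm and $T_i$ is nullable, then the arm is nullable, since a stem preserves nullability. And $S_i$ is closed if it is an arm that can follow itself, or a union of arms of a choice cluster whose top can. We follow the cases of Lemma 15.

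- *Case (a).* Rule (A) applies, and (8) reads $R_S=\bigcup_iR_{S_i}$. The set $\partial S$ meets two non-adjacent children. A nullable arm makes the top nullable. All three claims follow.

- *Case (b).* Rule (B) applies, with $S_1$ the body arm. As $\partial S=\partial S_1$, claim 1 holds. As $T_1$ is not nullable, claim 2 holds. Equation (8) reads
$$R_S=R_{S_1}\Big(\bigcup_{i\ge2}R_{S_i}R_{S_1}\Big)^*.$$
This is the language returned if no $T_i$ is nullable. If some $T_i$ is nullable, then the body arm can follow itself. So $S_1$ is closed, and empty redos add no words.

- *Case (c).* Here $\partial S=\bigcup_i\partial S_i$ and all children are adjacent, which gives claim 1. Claim 2 holds as in case (a) for a choice cluster. For a loop cluster it holds because the top is nullable.

  If all children are closed, (8) reads $R_S=(\bigcup_iR_{S_i})^+$, as returned by (C1). All children are closed when $J$ is a choice cluster or its body arm is exceptional. Redo arms are always closed in case (c), because the body arm is nullable.

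  So if (C2) applies, then $S_1$ is the body arm and is the only child that is not closed. No $T_i$ with $i\ge2$ is nullable, since otherwise $S_1$ would be closed. Both (8) and the returned tree then give the non-empty concatenations of words from the $R_{S_i}$ in which no two consecutive factors come from $R_{S_1}$.

For the whole zone, $R_S$ is the language of $z$ without $\varepsilon$. The function Zone adds $\varepsilon$ when $z$ is nullable. By claim 2, it is absent otherwise. □

*Proof (of Theorem 10).* There are at most $3n^2$ statistics over the activities of $M$, each with values in $[0,\Lambda]$. By Hoeffding's inequality [18], their averages before corruption are all within $p^{C_0}/2$ of their expectations, except with probability at most
$$6n^2\exp\big(-mp^{2C_0}/(2\Lambda^2)\big).$$
Corruption changes each average by at most $\Lambda p^C$. For a large absolute $C$, the first quantity is at most $\delta$ and the second is at most $p^{C_0}/2$.

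Every activity of $M$ occurs with probability at least $p$, and its frequency is given by one of the statistics. Any other activity occurs in at most $p^Cm$ traces. Hence $\Sigma=\Sigma(M)$, and Lemma 11 applies.

Now use induction on the calls of Zone and Product. If the arms of a product cluster have the correct languages, then so does the result of Product, by Lemma 13. If the units of a zone have the correct languages, then so does the result of Zone, by Lemma 16 and substitution. Thus $\mathcal L(T)=\mathcal L(M)$. Each activity is used once.

Condition (R3) was used only in the second claim of Lemma 13. Without it, Product yields a suborder of the true order, and the same induction gives $\mathcal L(T)\supseteq\mathcal L(M)$.

There are fewer than $2|\Sigma|$ parts. Each needs polynomially many graph computations and at most one matrix inversion. The estimates can be rounded to precision $p^{O(1)}$ within the errors of Lemma 11. The running time is therefore polynomial. □

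### 6.4 Lower Bounds

By Lemma 8, $p^{-1}\ln(2n)$ traces of a $p$-regular system contain every activity with probability at least $1/2$. Rediscovery needs more, even in the class $C_R$ of [1]. That class consists of the duplicate-free trees without $\tau$ whose loop bodies have disjoint start and end activities.

**Theorem 17.** *Let $p\le1/16$ and $n=5k$. Suppose an algorithm, with unlimited running time, rediscovers the language of every $p$-regular system in $C_R$ with $n$ activities from $m$ uncorrupted traces with probability at least $1/2$. Then*
$$m\ge\frac{\ln(n/10)}{16p^2}.$$

*Proof.* Put $\theta=2p$, $A=\to(a,a')$ and $B=\to(b,b')$. Consider
$$Q=\circlearrowleft(\times(A,B),c),\qquad Q'=\times(\circlearrowleft(A,c),B).$$
In $Q$, choose $B$ with probability $\theta$ and take $\rho=\theta$. The trace $B$ then has probability $\theta(1-\theta)$, and $A(cA)^j$ has probability $(1-\theta)^2(\theta(1-\theta))^j$. So a trace of $Q$ lies outside $\mathcal L(Q')$ with probability
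$$\zeta=\theta^2\,\frac{2-2\theta+\theta^2}{1-\theta+\theta^2}\le2\theta^2.$$
In $Q'$, choose $B$ with probability $\theta(1-\theta)/(1-\zeta)$ and take $\rho=\theta(1-\theta)$. The law of $Q'$ is then that of $Q$ conditioned on $\mathcal L(Q')$. All leaf weights in both trees are at least $\theta(1-\theta)^3\ge p$.

Form a sequence of $k$ blocks on disjoint activities, each independently a copy of $Q$ or of $Q'$ with equal probability. The $2^k$ systems are $p$-regular, lie in $C_R$ and have distinct languages.

For one block, the two laws of $m$ traces have total variation distance $1-(1-\zeta)^m$. The best guess of its type is thus correct with probability $1-(1-\zeta)^m/2$. The blocks are independent, so
$$\tfrac12\le\big(1-\tfrac12(1-\zeta)^m\big)^k.$$
This gives $(1-\zeta)^m\le2/k$. Since $1-\zeta\ge e^{-2\zeta}$, we obtain $m\ge\ln(k/2)/(4\theta^2)$. □

None of the conditions of Definition 7 can be dropped. Each pair below has different languages and satisfies the other two conditions with $p=1/2$.

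- *Without (R1):* $a$ and $\times(a,\tau)$ with a rare skip have arbitrarily close laws.
- *Without (R2):* so do $\to(a,b)$ and $\wedge(a,b)$ with a scheduler that rarely picks $b$ first.
- *Without (R3):* under the uniform scheduler, $\to(\wedge(a,\to(b_1,\dots,b_k)),c)$ and $\wedge(a,\to(b_1,\dots,b_k,c))$ behave alike unless all $b_i$ precede $a$. Distinguishing them takes $\Omega(2^k)$ traces.

Finally, Conjecture 13 of [1] states that IMin rediscovers a model from every fitting, directly-follows complete log. We note that it fails.

**Proposition 18.** *There are a tree in $C_R$ and a fitting, directly-follows complete log from which IMin does not rediscover its language.*

*Proof.* Take $M=\times(\circlearrowleft(\to(a,b),c,d),\to(e_1,\dots,e_8))$ and
$$L=[\langle a,b,c,a,b\rangle^N,\ \langle a,b,d,a,b\rangle,\ \langle e_1,\dots,e_8\rangle].$$
IMin scores a $\times$-cut by averaging over its crossing pairs. A pair scores 0 if a directly-follows path joins it. Otherwise it scores $1-1/(z+1)$, where $z$ is the mean number of occurrences of its two activities.

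As $N\to\infty$, the score of the correct cut tends to $7/8$. The score of the $\times$-cut that separates $\{a,b,c\}$ from the rest tends to $8/9$. So for large $N$ the correct cut is not selected.

Any other $\times$-cut separates two activities that share a trace of $M$. A cut with another operator lets each crossing pair share a trace, although some crossing pair is exclusive in $M$ by [1, Lemma 8]. The fall-back flower model accepts $\varepsilon$. In every case the language differs. □

## 7 Conclusion

We showed that the language of every duplicate-free process tree can be rediscovered in polynomial time from $p^{-O(1)}\log n$ random traces, provided the system is $p$-regular. The log need not be directly-follows complete and may contain a small fraction of arbitrary traces. For random logs, this locates the requirement asked about in [1]: for small $p$, the worst-case number of traces lies between $\Omega(p^{-2}\log n)$ and $p^{-O(1)}\log n$.

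The exponent $C$ from our proof is large, and we make no claim about practical log sizes. Whether the exponent 2 can be attained is open. The identity of Lemma 4 relies on independent choices and memoryless loops, and it is also open what can be guaranteed when choices are correlated.
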